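# Best Subset Selection with Dithered Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection with $\ell_0$, $\ell_1$ and $\ell_2$ penalties has a concave dual, but the duality gap need not vanish. We ask how much noise must be added to the response to make it vanish. For features of norm at most one, the answer is $\sigma_*=\frac12\sqrt{\lambda_0/\lambda_2}$, whatever the dimension and the correlations. A polynomial-time algorithm adds centered $\sigma_*$-sub-Gaussian noise and returns a certified global minimizer for the perturbed data. It therefore inherits the sub-Gaussian guarantees of exact best subset selection, with the noise variance increased by $\sigma_*^2$. No smaller noise level restores duality in general, and unless NP = RP no efficient method of any kind reaches $0.3\sigma_*$. The same constant is a sharp computational threshold for the unperturbed problem. If the best model wins by a margin above $\sigma_*$, the dual finds it. Every margin below $\sigma_*$ admits hard instances.

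## 1 Introduction

Sparse regression explains a response with a few of many candidate features. Given $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, we study the generalized best subset selection problem

$$
\min_{\beta\in\mathbb R^p}P_y(\beta)=f(\beta)+\lambda_0\|\beta\|_0,\qquad f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2. \tag{1}
$$

Here $\lambda_0,\lambda_2>0$, $\lambda_1\ge0$, and every column of $X$ has norm at most one. The shrinkage terms protect subset selection against over-fitting when the signal is weak (Hazimeh and Mazumder, 2020; Mazumder et al., 2023).

Subset selection is NP-hard (Natarajan, 1995; Chen et al., 2019), so much work has gone into convex relaxations. Pilanci et al. (2015) characterized when the Boolean relaxation is exact and proved exactness for Gaussian designs. Bertsimas et al. (2020) gave a criterion for the penalized form, and Liu et al. (2017) developed a saddle point theory for the $k$-sparse form. When exactness fails, the known results bound the loss in objective value (Xie and Deng, 2020; Askari et al., 2021; Cifuentes and Li, 2026; Yi and Li, 2026).

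Ren, Fang and Li (2022) derived the dual of (1) and built a primal-dual solver on it. Their link from dual to primal variables has two values when a feature lies exactly at the selection threshold. Their solver always takes the nonzero value, and their Remark 2.1 asserts that strong duality is automatic for the square loss. The assertion already fails for $n=p=1$. This suggests a question: *how far must the data be moved to make it true?*

We show that the two-valued branch of the link answers this question. Breaking its ties jointly and at random amounts to adding a small noise vector, or *dither*, to $y$. There are three contributions.

1. The dither level needed for strong duality is exactly $\sigma_*=\frac12\sqrt{\lambda_0/\lambda_2}$. It is attained in polynomial time, and it is optimal up to a constant among all efficient algorithms.
2. On every design, statistical guarantees for the NP-hard estimator (1) transfer to a polynomial-time estimator, at an explicit cost in noise level.
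3. A selection margin of $\sigma_*$ is the exact boundary between tractable and intractable instances of (1).

Section 2 develops the duality theory. Sections 3 and 4 give the algorithm and its analysis, and Section 5 works out two examples. Section 6 discusses related results, and Section 7 concludes. Proofs are in the appendix.

**Notation.** The $j$th column of $X$ is $x_j$, and $\|\cdot\|$ is the Euclidean norm. We set

$$
\kappa=2\lambda_2,\qquad b=\sqrt{\lambda_0/\lambda_2},\qquad \tau=\lambda_1+\kappa b,\qquad \sigma_*=b/2,
$$

so that $\lambda_0=\kappa b^2/2$. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{u^\top\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. This implies $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\sigma^2I$. In statements about running time, $X,y,\lambda_1,\lambda_2$ and $b$ are rational.

## 2 Duality Theory with Dither

### 2.1 Strong Duality

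We first recall the dual of Ren et al. (2022). Let $g(u)=\lambda_0\mathbf 1\{u\ne0\}+\lambda_1|u|+\lambda_2u^2$ and $g^*(t)=\max_u\{tu-g(u)\}$. The maximizers form the primal-dual link

$$
\mathfrak B(t)=\begin{cases}\{0\}&\text{if }|t|<\tau,\\ \{0,\ b\,\mathrm{sign}(t)\}&\text{if }|t|=\tau,\\ \{\mathrm{sign}(t)(|t|-\lambda_1)/\kappa\}&\text{if }|t|>\tau.\end{cases}
$$

With $t_j=-x_j^\top\alpha$, the dual objective is

$$
D_y(\alpha)=-\tfrac12\|\alpha\|^2-y^\top\alpha-\sum_jg^*(t_j).
$$

In their notation, $t_j=2\lambda_2\eta_j(\alpha)$ and $\tau=2\lambda_2\eta_0$. The function $D_y$ is strongly concave, and $\bar\alpha$ denotes its maximizer. Expanding a square gives

$$
P_y(\beta)-D_y(\alpha)=\tfrac12\|y-X\beta+\alpha\|^2+\sum_j\big[g(\beta_j)+g^*(t_j)-t_j\beta_j\big]. \tag{2}
$$

**Definition 2.1 (Saddle Point).** A pair $(\beta,\alpha)$ is a saddle point for $y$ if $\alpha=X\beta-y$ and $\beta_j\in\mathfrak B(-x_j^\top\alpha)$ for all $j$.

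Every term in (2) is nonnegative. Hence strong duality, $\min P_y=\max D_y$, holds exactly when a saddle point exists. A saddle point certifies that $\beta$ is a global minimizer.

**Theorem 2.1.**

1. *For every $X$ and $y$ there is a $\sigma_*$-sub-Gaussian vector $\xi$, lying in the column space of $X$, such that strong duality holds at $y+\xi$ with probability one. The dual maximizer at $y+\xi$ is still $\bar\alpha$.*
2. *The constant is optimal in every dimension. For $X=I_n$ and $y=(\tau+\sigma_*)\mathbf 1$, strong duality at $y+\xi$ forces $|\xi_i|\ge\sigma_*$ for every $i$.*

### 2.2 Instances That Need No Dither

For $T\subseteq\{1,\dots,p\}$, the *fitted model* $\beta^T$ is the unique minimizer of $f$ among vectors supported in $T$. A global minimizer of (1) is the fitted model on its own support.

**Definition 2.2 (Margin).** An instance has margin $\delta$ if some global minimizer $\beta^*$ satisfies

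$$
P_y(\beta^T)-P_y(\beta^*)\ge\delta\,\|X\beta^T-X\beta^*\|\qquad\text{for all }T.
$$

Keep the coefficients fixed and replace $y$ by $y+\xi$. The left side then changes by $-\xi^\top(X\beta^T-X\beta^*)$. So margin $\delta$ means that $\beta^*$ is still a best fitted model when all of them are rescored on any response within distance $\delta$ of $y$.

**Theorem 2.2.** *If an instance has margin $\delta>\sigma_*$, then strong duality holds and $|x_j^\top\bar\alpha|\ne\tau$ for every $j$. In particular, the link is single-valued at $\bar\alpha$ and returns $\beta^*$.*

The hypothesis does not mention the dual, and it has no incoherence or eigenvalue requirement.

## 3 Algorithm

The convex envelope of $g$ is $\bar g(u)=\tau|u|+\frac\kappa2(|u|-b)_+^2$. We start from the convex quadratic program

$$
\min_\beta\ \tfrac12\|y-X\beta\|^2+\sum_j\bar g(\beta_j). \tag{3}
$$

A solution of (3) obeys the link except at tied features, where it may lie between the two permitted values. We round those coordinates and move the response so that the residual does not change. The dither is then the rounding error, and we control it with the Gram–Schmidt walk of Bansal et al. (2019).

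**Algorithm 1: Dithered primal-dual selection**

1. *Relaxation.* Find a minimizer $\bar\beta$ of (3). Set $\bar\alpha=X\bar\beta-y$ and $\bar t=-X^\top\bar\alpha$.
2. *Ties.* Let $F=\{j:|\bar t_j|=\tau\}$. For $j\in F$, set $v_j=\mathrm{sign}(\bar t_j)x_j$ and $w_j=|\bar\beta_j|/\sigma_*-1$.
3. *Walk.* While $A=\{j\in F:|w_j|<1\}$ is nonempty:
   - Take the pivot $i=\max A$. Let $\Pi$ project onto the orthogonal complement of $\mathrm{span}\{v_j:j\in A\setminus\{i\}\}$.
   - Find $d$ supported in $A$ with $d_i=1$ and $\sum_jd_jv_j=\Pi v_i$.
   - Replace $w$ by one of the two endpoints of the segment $(w+\mathbb Rd)\cap[-1,1]^F$, chosen at random so that the step has mean zero.
4. *Output.* Set $\hat\beta_j=\mathrm{sign}(\bar t_j)\sigma_*(1+w_j)$ on $F$, and $\hat\beta_j=\bar\beta_j$ elsewhere. Return $\hat\beta$, $\bar\alpha$ and $\xi=X(\hat\beta-\bar\beta)$.

## 4 Algorithm Analysis

### 4.1 Computational and Statistical Guarantees

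**Theorem 4.1.**

1. *Algorithm 1 runs in expected polynomial time. Its dither $\xi$ is $\sigma_*$-sub-Gaussian, and $(\hat\beta,\bar\alpha)$ is always a saddle point for $y+\xi$. If the margin exceeds $\sigma_*$, then $\xi=0$.*
2. *Fix $X$, $\mu\in\mathbb R^n$ and a Borel set $\mathcal G\subseteq\mathbb R^p$. Suppose that for every $\sqrt{\sigma^2+\sigma_*^2}$-sub-Gaussian $\varepsilon'$, all global minimizers of $P_{\mu+\varepsilon'}$ lie in $\mathcal G$ with probability at least $1-\eta$. Then for every $\sigma$-sub-Gaussian $\varepsilon$, the output $\hat\beta$ on $y=\mu+\varepsilon$ lies in $\mathcal G$ with probability at least $1-\eta$.*

The set $\mathcal G$ may describe prediction error, model size, false discoveries, or all of these together. The dither has dependent coordinates, so guarantees that need independent Gaussian noise are not covered. For sign recovery, the next theorem handles that case. Let $\Phi$ be the standard normal distribution function.

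**Theorem 4.2.** *Fix $X$, $\mu$, a sign pattern $s\in\{0,\pm1\}^p$, and $\sigma,\zeta>0$. Let $\omega\sim N(0,I_n)$ and $\sigma'=\sigma+2\sigma_*/\zeta$. Suppose that, with probability at least $\Phi(\zeta)$, some global minimizer of $P_{\mu+\sigma'\omega}$ has signs $s$. Then, with probability at least $\Phi(\zeta)$, strong duality holds at $y=\mu+\sigma\omega$ and Algorithm 1 returns $\xi=0$ and a vector with signs $s$.*

To read these bounds, note that $\sigma_*\le\tau/(4\lambda_2)$, and take the usual threshold $\tau\asymp\sigma\sqrt{\log p}$. The extra noise in Theorem 4.1 is then negligible once $\lambda_2\gg\sqrt{\log p}$. In Theorem 4.2, the choice $\zeta\asymp\sqrt{\log p}$ gives $\sigma'/\sigma=1+O(1/\lambda_2)$ on every design.

### 4.2 Lower Bounds for All Algorithms

Theorem 2.1-2 limits only methods that certify optimality through this dual. The next result applies to any method.

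**Theorem 4.3.** *Fix $\lambda_0,\lambda_1,\lambda_2$. A randomized polynomial-time algorithm for either of the following tasks would imply NP = RP.*

1. *On every instance, return a vector $\xi$ and a global minimizer of $P_{y+\xi}$, with $\mathbb E\xi\xi^\top\preceq(0.3\sigma_*)^2I$.*
2. *For some fixed $\delta<\sigma_*$, return a global minimizer of $P_y$ on every instance that has margin $\delta$ and satisfies strong duality.*

Together with Theorem 4.1, part 2 places the computational threshold for the margin exactly at $\sigma_*$, for every choice of the three penalties.

## 5 Examples

We give two exact calculations in place of numerical experiments.

**Independent noise is not enough.** For $X=I_n$, strong duality fails whenever some $|y_i|$ lies in $(\tau,\tau+b)$. Add independent $N(0,\sigma^2)$ noise to $y=0$, with $\sigma>0$ fixed. Strong duality then holds with probability exponentially small in $n$, however large $\sigma$ is.

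**Independent rounding is not enough.** Let $X$ be square with $X^\top X=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, where $0<\rho<1$, and put $\Lambda=1+(p-1)\rho$. Choose $\alpha$ with $-X^\top\alpha=\tau\mathbf 1$, and let $y=\sigma_*X\mathbf 1-\alpha$. The unique solution of (3) is $\bar\beta=\sigma_*\mathbf 1$, and all features are tied.

Keeping every tied feature shifts the response by $\sigma_*\sqrt{p\Lambda}$ in norm. Rounding independently gives variance $\sigma_*^2\Lambda$ in the top singular direction. Algorithm 1 gives variance at most $\sigma_*^2$ in every direction.

## 6 Discussion

### 6.1 Additional Remarks

**The Relaxation as an Average:** The walk is a martingale, so $\bar\beta=\mathbb E[\hat\beta\mid y]$. The convex estimator (3) is thus an average of exact best subset estimators on perturbed responses. Breiman (1996) proposed averaging over perturbed data to stabilize subset selection. The relaxation does this implicitly, for one particular noise law.

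**Other Losses:** The dither and the global optimality of $\hat\beta$ extend to convex losses of the residual, including the Huber and quantile losses (Appendix C).

**Limitations:** When $\xi\neq0$, Algorithm 1 solves the perturbed instance and need not solve the original one. The dither is large when the ridge is weak, and Theorem 4.3 shows this is unavoidable in the worst case. Among all efficient algorithms, we locate the best dither level only between $0.3\sigma_*$ and $\sigma_*$.

### 6.2 Comparisons

The observation that a Lagrangian minimizer exactly solves a perturbed problem is due to Everett (1963). The Shapley–Folkman–Starr theorem (Starr, 1969) would give a perturbation here of norm at most $\sigma_*\sqrt{\operatorname{rank}X}$, with no control over its direction. Theorem 2.1 implies that bound. It also makes the perturbation centered and dimension-free in every direction, which is what Theorem 4.1-2 needs.

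Askari et al. (2021) use Shapley–Folkman to bound the duality gap by $\lambda_0(\operatorname{rank}X+1)$ when $\lambda_1=0$. Yi and Li (2026) obtain tight rank-dependent sparsity bounds, together with approximation ratios, for the $k$-sparse form. Those results give near-optimality for the given data. Ours gives exact optimality for nearby data.

Exact solution of a perturbed instance is the theme of certified algorithms (Makarychev and Makarychev, 2020). Exactness of relaxations on stable instances was developed by Makarychev et al. (2014), following Bilu and Linial (2012). Balcan et al. (2020) proved a sharp stability threshold for $k$-center, also using hardness under a uniqueness promise. These works perturb weights or distances multiplicatively. We know of no earlier dither level or margin threshold for subset selection.

The rounding tool is not ours. The walk is due to Bansal et al. (2019), and its sharp sub-Gaussian constant is due to Harshaw et al. (2024), who also discuss the hardness of achieving much better balance.

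## 7 Conclusion

Strong duality for (1) is not automatic, but an efficiently computable dither of level $\sigma_*$ always restores it, and this level cannot be lowered. The resulting estimator shares the sub-Gaussian guarantees of exact best subset selection at a known cost in noise. The same number separates the margins at which the dual solves (1) from those at which no efficient algorithm does, unless NP = RP.

---

Appendix A proves the duality results, Appendix B proves the results of Section 4, and Appendix C treats other losses.

## A Proofs of Theorem 2.1 and Theorem 2.2

**Lemma A.1.** *In step 1 of Algorithm 1, $\bar\beta_j\in\operatorname{conv}\mathfrak B(\bar t_j)$ for all $j$, and $\bar\alpha$ maximizes $D_y$.*

*Proof.* Optimality in (3) says $\bar t_j\in\partial\bar g(\bar\beta_j)$. By the formula for $\bar g$, this is equivalent to $\bar\beta_j\in\operatorname{conv}\mathfrak B(\bar t_j)$. Since $\bar g^*=g^*$, identity (2) also holds for the objective (3), with $\bar g$ in place of $g$. Its right side is nonnegative and vanishes at $(\bar\beta,\bar\alpha)$, so $\bar\alpha$ maximizes $D_y$. ∎

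The next bound is that of Harshaw et al. (2024). We include a short proof that covers any starting point and linearly dependent vectors.

**Lemma A.2.** *Step 3 ends within $|F|$ iterations. If it starts at $w^0$ and ends at $\hat w\in\{\pm1\}^F$, then $\sum_j(\hat w_j-w^0_j)v_j$ is $1$-sub-Gaussian.*

*Proof.* Each iteration removes an index from $A$. Write iteration $k$ as $w^k=w^{k-1}+\delta_kd^k$, with set $A_k$, pivot $i_k$ and projector $\Pi_k$. Fix $u$ and put $h_k=u^\top\Pi_kv_{i_k}$. We must bound $\mathbb E\exp(\sum_k\delta_kh_k)$.

A *phase* is a maximal run $k_0,\dots,k_1$ of iterations with the same pivot $i$. Within a phase, let $\Pi_{k_0-1}$ denote the projector onto the orthogonal complement of $\mathrm{span}\{v_j:j\in A_{k_0}\}$, and set $h_{k_0-1}=V_{k_0-1}=0$. Define

$$
Q_k=\Pi_k-\Pi_{k-1},\qquad V_k=\sum_{l=k_0}^k|u^\top Q_lv_i|.
$$

Since $\Pi_{k_0-1}v_i=0$, we have $|h_k-h_{k-1}|=V_k-V_{k-1}$ and $|h_k|\le V_k$.

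The spans only shrink during the walk, so the $Q_k$ of all phases are mutually orthogonal projectors. Cauchy–Schwarz and $\|v_i\|\le1$ give $V_{k_1}^2\le\sum_{l=k_0}^{k_1}\|Q_lu\|^2$. Hence, on every run,

$$
\sum_{\text{phases}}V_{k_1}^2\le\|u\|^2. \tag{4}
$$

Let $\psi(w,h)=e^{-wh}(\cosh h+w\sinh h)$. This is the moment generating function of a centered random sign whose mean before centering is $w$. The function $\partial_h\log\psi$ vanishes at $h=0$, and its derivative is the variance of a sign. So $|\partial_h\log\psi|\le|h|$, and therefore

$$
\psi(w,h_k)\le\psi(w,h_{k-1})\,e^{(V_k^2-V_{k-1}^2)/2}.
$$

Also, $e^{\delta h}\psi(w+\delta,h)$ is affine in $\delta$. The step $\delta_k$ has conditional mean zero, and $h_k,V_k$ are determined before it is drawn. It follows that

$$
\exp\Big(\sum_{l=k_0}^k\delta_lh_l-\tfrac12V_k^2\Big)\,\psi(w_i^k,h_k)
$$

is a supermartingale during the phase, starting from $1$. At the end of the phase $w_i=\pm1$, so $\psi=1$. Conditioning phase by phase gives

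$$
\mathbb E\exp\Big(\sum_k\delta_kh_k-\tfrac12\sum_{\text{phases}}V_{k_1}^2\Big)\le1.
$$

Now apply (4). ∎

**Proof of Theorem 2.1.** Run Algorithm 1. By Lemma A.1, $w^0\in[-1,1]^F$ and $\hat\beta_j\in\mathfrak B(\bar t_j)$ for all $j$. Moreover,

$$
X\hat\beta-(y+\xi)=X\bar\beta-y=\bar\alpha .
$$

Thus $(\hat\beta,\bar\alpha)$ is a saddle point for $y+\xi$. Since $\xi=\sigma_*\sum_{j\in F}(\hat w_j-w_j^0)v_j$, Lemma A.2 completes part 1.

For $X=I_n$, a saddle point for $y'$ requires $y_i'=t_i+\beta_i$ with $\beta_i\in\mathfrak B(t_i)$. Hence $|y'_i|\le\tau$ or $|y'_i|\ge\tau+b$, which gives part 2. ∎

For the next lemma, let $M_T=(I+X_TX_T^\top/\kappa)^{-1}$.

**Lemma A.3.** *Let $\beta^*$ be a global minimizer with support $S$. Put $t=X^\top(y-X\beta^*)$ and $q_j=x_j^\top M_{S\setminus\{j\}}x_j$.*

- *(a) If $j\notin S$ and $|t_j|\ge\tau$, then $|t_j|\le\tau+bq_j$.*
- *(b) If $j\in S$ and $|\beta^*_j|\le b$, then $|\beta_j^*|\ge b-bq_j/(q_j+\kappa)$.*

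*In either case, some $T$ satisfies $X\beta^T\ne X\beta^*$ and*

$$
P_y(\beta^T)-P_y(\beta^*)\le\sigma_*\|X\beta^T-X\beta^*\|. \tag{5}
$$

*Proof.* A vector $\beta$ is the fitted model on its support exactly when

$$
x_k^\top(y-X\beta)=\lambda_1\mathrm{sign}(\beta_k)+\kappa\beta_k\quad\text{whenever }\beta_k\ne0. \tag{6}
$$

In both cases $t_j\ne0$, so $x_j\ne0$. Flip the sign of $x_j$ if necessary so that $t_j>0$.

For $T\not\ni j$, define the *$T$-direction* $d$ by $d_j=1$, $d_T=-(X_T^\top X_T+\kappa I)^{-1}X_T^\top x_j$, and zero elsewhere. Then $Xd=M_Tx_j$. While signs are unchanged, moving along $d$ preserves (6) on $T$. So for $\beta_j>0$, the derivative of $f$ along $d$ is $\partial_jf$, and this derivative grows at rate $x_j^\top M_Tx_j+\kappa$.

(a) Let $u=(t_j-\lambda_1)/(q_j+\kappa)$. Raise $\beta_j=w$ from $0$ to $u$ along the $S$-direction. The derivative of $f$ is $-(q_j+\kappa)(u-w)$, so $f$ strictly decreases. No coordinate of $S$ can reach zero, because that would give a smaller $f$ with at most $|S|$ nonzeros.

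The endpoint therefore satisfies (6) and equals $\beta^T$ for $T=S\cup\{j\}$. We have

$$
0\le P_y(\beta^T)-P_y(\beta^*)=\tfrac\kappa2b^2-\tfrac{q_j+\kappa}2u^2=\tfrac b2q_ju-\tfrac12(b+u)(t_j-\tau).
$$

This gives $t_j-\tau\le bq_j$. It also gives (5), since $\|X\beta^T-X\beta^*\|\ge x_j^\top X(\beta^T-\beta^*)=q_ju>0$.

(b) Let $u=\beta_j^*$. Lower $\beta_j=w$ from $u$ to $0$ along the $T(w)$-direction, where $T(w)$ is the set of the other nonzero coordinates. A coordinate that reaches zero leaves $T(w)$ permanently. The endpoint satisfies (6), so it is some $\beta^T$.

The function $q(w)=x_j^\top M_{T(w)}x_j$ is positive. It is nonincreasing in $w$, because $M_T$ grows as $T$ shrinks. Since $\partial_jf=0$ at $w=u$, integrating twice and using Chebyshev's integral inequality gives

$$
f(\beta^T)-f(\beta^*)=\int_0^uw\,(q(w)+\kappa)\,dw\le\frac u2\int_0^uq(w)\,dw+\frac\kappa2u^2.
$$

Here $\int_0^uq=|x_j^\top X(\beta^T-\beta^*)|>0$. The support has shrunk, which saves at least $\lambda_0\ge\kappa u^2/2$. This proves (5).

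Finally, stop the path when the first coordinate vanishes, possibly coordinate $j$. By then $f$ has grown by at most $(q_j+\kappa)u^2/2$. Optimality of $\beta^*$ forces this to be at least $\lambda_0$. Hence $u\ge b\sqrt{\kappa/(q_j+\kappa)}\ge b\kappa/(q_j+\kappa)$. ∎

**Proof of Theorem 2.2.** A margin above $\sigma_*$ rules out (5) whenever $X\beta^T\ne X\beta^*$. By Lemma A.3, $|t_j|<\tau$ off $S$ and $|\beta_j^*|>b$ on $S$. By (6), $|t_j|>\tau$ and $\mathfrak B(t_j)=\{\beta_j^*\}$ on $S$. Thus $(\beta^*,X\beta^*-y)$ is a saddle point with no ties. ∎

## B Algorithm Analysis

### B.1 Guarantees

**Proof of Theorem 4.1.** A rational convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980). The walk has at most $p$ iterations, and each direction solves a linear system built from columns of $X$. Each update is an affine map of $w$ with coefficients of polynomial size, so bit lengths stay polynomial. Coins with rational bias can be sampled in expected polynomial time.

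The saddle point and sub-Gaussian properties were shown in the proof of Theorem 2.1. If the margin exceeds $\sigma_*$, Theorem 2.2 gives $F=\emptyset$, so $\xi=0$.

For part 2, condition on $\varepsilon$:

$$
\mathbb Ee^{u^\top(\varepsilon+\xi)}=\mathbb E\big[e^{u^\top\varepsilon}\,\mathbb E(e^{u^\top\xi}\mid\varepsilon)\big]\le e^{(\sigma^2+\sigma_*^2)\|u\|^2/2}.
$$

The hypothesis therefore applies to $\varepsilon'=\varepsilon+\xi$, and $\hat\beta$ is a global minimizer of $P_{\mu+\varepsilon'}$. ∎

**Proof of Theorem 4.2.** Zero columns are never selected, so discard them. Let $S$ be the support of $s$ and $H=X_S^\top X_S+\kappa I$. Define $\beta_S(y)=H^{-1}(X_S^\top y-\lambda_1s_S)$, extended by zero, and $r(y)=y-X\beta(y)$. Consider the affine functions

$$
\phi(y)=s_j\beta_j(y)-b\quad(j\in S),\qquad\phi(y)=\tau\pm x_j^\top r(y)\quad(j\notin S).
$$

If all of them are positive, then $(\beta(y),-r(y))$ is a saddle point with signs $s$ and no ties. Algorithm 1 then returns $\beta(y)$ and $\xi=0$.

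For $j\notin S$, we have $\|\nabla\phi\|=\|M_Sx_j\|\ge q_j$. For $j\in S$, the Schur complement formula gives $(H^{-1})_{jj}=1/(q_j+\kappa)$, so

$$
\|\nabla\phi\|\ge|x_j^\top\nabla\phi|=1-\kappa(H^{-1})_{jj}=q_j/(q_j+\kappa).
$$

Rescale each $\phi$ to have a unit gradient. By (6), a global minimizer with signs $s$ equals $\beta(y)$. Lemma A.3 then shows that $\phi(y)\ge-b$ for every $\phi$ whenever such a minimizer exists.

By hypothesis, the event that $\phi(\mu+\sigma'\omega)\ge-b$ for all $\phi$ has probability at least $\Phi(\zeta)$. Looking at each $\phi$ separately gives $\phi(\mu)+b\ge\sigma'\zeta$, that is, $\phi(\mu)\ge\sigma\zeta$. On this event,

$$
\phi(\mu+\sigma\omega)=\Big(1-\frac\sigma{\sigma'}\Big)\phi(\mu)+\frac\sigma{\sigma'}\,\phi(\mu+\sigma'\omega)\ge\frac{b}{\zeta\sigma'}\,\sigma\zeta-\frac\sigma{\sigma'}\,b=0.
$$

Equality $\phi(\mu+\sigma\omega)=0$ has probability zero, which completes the proof. ∎

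### B.2 Lower Bounds

Both parts of Theorem 4.3 use one construction. Its inputs are a rational $m\times m$ orthogonal projector $W$, a vector $z^0\in\mathbb Q^m$, a rational $\theta\in(0,\frac12]$, and an integer $L\ge1$. Let $n=4m$ and $J=\frac12[I_m,I_m,-I_m,-I_m]^\top$, so that $J^\top J=I$ and $J^\top\mathbf 1=0$. Define

$$
Z=(1-\theta)JW+\frac\theta n\mathbf 1_n\mathbf 1_m^\top,\qquad X=[Z,\underbrace{I_n,\dots,I_n}_{L}].
$$

Then

$$
\|Zv\|^2=(1-\theta)^2\|Wv\|^2+\frac{\theta^2}{4m}(\mathbf 1^\top v)^2\le\|v\|^2. \tag{7}
$$

So all columns of $X$ have norm at most one, and $XX^\top\preceq(L+1)I$. We call the identity columns *anchors*. Set

$$
\alpha=-\frac\tau\theta\mathbf 1,\qquad a=\frac{\tau/\theta-\lambda_1}\kappa\ge\frac b\theta,\qquad y=-\alpha+La\mathbf 1+bZz^0.
$$

At $\alpha$, every column of $Z$ has $t_j=\tau$, and every anchor has $\mathfrak B(t_j)=\{a\}$.

Given $\beta$, let its *pattern* $z\in\{0,1\}^m$ indicate its support in the block $Z$. Write that block as $bz+d$, and write the anchor blocks as $a\mathbf 1+\gamma^l$. Put

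$$
e(z)=\xi+bZ(z^0-z),\qquad\Gamma(\beta)=P_{y+\xi}(\beta)-D_{y+\xi}(\alpha).
$$

The bracketed terms of (2) are as follows.

- A coordinate of the block $Z$ contributes $\frac\kappa2d_j^2+\lambda_1(|\beta_j|-\beta_j)$.
- A positive anchor coordinate contributes $\frac\kappa2(\gamma_i^l)^2$.
- A nonpositive anchor coordinate contributes at least $\frac\kappa2(a^2-b^2)\ge\lambda_0(\theta^{-2}-1)$.

Hence, when all anchor coordinates are positive,

$$
\Gamma(\beta)\ge\frac12\Big\|e(z)-Zd-\sum_l\gamma^l\Big\|^2+\frac\kappa2\Big(\|d\|^2+\sum_l\|\gamma^l\|^2\Big), \tag{8}
$$

with equality if $d=0$.

**Lemma B.1.** *Suppose $z^*\in\{0,1\}^m$ and $\|e(z^*)\|^2\le b^2L$. Then the pattern $z$ of any global minimizer of $P_{y+\xi}$ satisfies $\|e(z)\|^2\le\|e(z^*)\|^2+b^2$.*

*Proof.* Take the vector with pattern $z^*$, $d=0$ and $\gamma^l=e(z^*)/(\kappa+L)$. Its anchors are positive, because $\|\gamma^l\|\le b<a$. Its gap is

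$$
\frac{\kappa\|e(z^*)\|^2}{2(\kappa+L)}\le\lambda_0.
$$

A nonpositive anchor costs at least $3\lambda_0$, so a global minimizer has positive anchors. Minimizing the right side of (8) over $d$ and the $\gamma^l$ shows that its gap is at least

$$
\frac\kappa2\,e(z)^\top(\kappa I+XX^\top)^{-1}e(z)\ge\frac{\kappa\|e(z)\|^2}{2(\kappa+L+1)}.
$$

Comparing the two displays proves the claim. ∎

**Proof of Theorem 4.3-1.** We use Theorem 3.1 of Bhattiprolu et al. (2018) with $r=1$, which builds on Briët et al. (2015). For each fixed $c>\sqrt{2/\pi}$, it gives a polynomial-time map from 3-CNF formulas to symmetric $m\times m$ matrices $A$ such that:

- if the formula is satisfiable, then $As^*=s^*$ for some $s^*\in\{\pm1\}^m$;
- otherwise, $\|Av\|_1\le c\sqrt m\,\|v\|$ for all $v$.

Take $c=0.798$, and let $W$ project onto $\ker(A-I)^\perp$. In the satisfiable case, $Ws^*=0$. In the other case, let $s$ be any sign vector and $v=s-Ws$. Then $Av=v$, so $\|v\|^2=s^\top v\le\|v\|_1\le c\sqrt m\,\|v\|$. Hence

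$$
\|Ws\|\ge\sqrt{(1-c^2)m}>0.602\sqrt m. \tag{9}
$$

Direct sums of $W$ with itself preserve both cases, so we may assume $m\ge10^8$.

Apply the construction with $z^0=\frac12\mathbf 1$, $\theta=10^{-4}$ and $L=121m$. Run the supposed algorithm, let $z$ be the pattern of its output, and put $s=\mathbf 1-2z$. Accept if $\|Ws\|\le0.602\sqrt m$. By (9), an unsatisfiable formula is never accepted.

Suppose the formula is satisfiable, and let $z^*=(\mathbf 1-s^*)/2$. By (7), $\|Zs^*\|\le\theta\sqrt m/2$. Let $\Pi$ project onto the column space of $Z$, which has dimension at most $m$. By Markov's inequality, with probability at least $1-(0.3/0.3005)^2-0.0009>0.002$,

$$
\|\Pi\xi\|\le0.3005\,\sigma_*\sqrt m\qquad\text{and}\qquad\|\xi\|\le20\,\sigma_*\sqrt m.
$$

On this event $\|e(z^*)\|\le11b\sqrt m$, so Lemma B.1 applies. The vectors $e(z)$ and $e(z^*)$ have the same component orthogonal to the columns of $Z$. Therefore

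$$
\|\Pi\xi+\sigma_*Zs\|\le\|\Pi\xi+\sigma_*Zs^*\|+b.
$$

By the triangle inequality and (7),

$$
(1-\theta)\|Ws\|\le(0.601+\theta/2)\sqrt m+2.
$$

This gives $\|Ws\|<0.602\sqrt m$, and we accept. If the running time is polynomial only in expectation, truncating it loses probability at most $0.001$. Repetition puts 3-SAT in RP. ∎

**Proof of Theorem 4.3-2.** By Valiant and Vazirani (1986), NP = RP follows if the solution of every uniquely satisfiable formula can be found in randomized polynomial time. Take such a formula. Fix a rational $\theta\in(0,\frac13)$ so small that $(1-3\theta)\sigma_*\ge\delta$ and $\kappa(\theta^{-2}-1)\ge1$. Let $L=\lceil\theta^{-2}\rceil$.

*Step 1: linear equations.* Write the formula as a circuit of NAND gates. Encode a gate with inputs $u_1,u_2$ and output $u_3$ by $u_1+u_2+2u_3-u_4=2$, where $u_4$ is a new binary variable. Require the circuit output to be $1$. For every variable $u_i$, add a complement $u_i'$ with $u_i+u_i'=1$.

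The resulting integer system $Cu=c$ has exactly one binary solution $u^*$, and $\mathbf 1^\top u$ is constant on its real solutions. Compute a rational solution $u^0$.

*Step 2: separation.* Choose an integer $N\ge\max\{\|C\|_F^2,1/\theta\}$ of polynomial size, and let $R$ repeat each coordinate $N$ times. Set $z^0=Ru^0$ and $z^*=Ru^*$. Let $W$ project onto $(R\ker C)^\perp$, and apply the construction with $\xi=0$. Then $Zz^*=Zz^0$.

Let $z\ne z^*$ be binary. If $z$ is not constant on some block of $N$ copies, that block alone gives $\|W(z-z^*)\|^2\ge1-1/N$. Otherwise $z=Ru$, where $C(u-u^*)$ is a nonzero integer vector, and $\|W(z-z^*)\|^2\ge N/\|C\|_F^2\ge1$. In both cases (7) yields

$$
\|Z(z-z^*)\|\ge1-2\theta. \tag{10}
$$

The vector $\beta^*=(bz^*,a\mathbf 1,\dots,a\mathbf 1)$ has $\Gamma(\beta^*)=0$. So strong duality holds, and $\Gamma(\beta)=P_y(\beta)-P_y(\beta^*)$. By (8) and (10), $\beta^*$ is the only global minimizer. It reveals the satisfying assignment.

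*Step 3: the margin.* Let $\beta\ne\beta^*$ be a fitted model and $\Delta=X(\beta-\beta^*)$. We show that $\Gamma(\beta)\ge\delta\|\Delta\|$.

By (2), $\Gamma(\beta)\ge\frac12\|\Delta\|^2$, which suffices if $\|\Delta\|\ge b$. If $\|\Delta\|<b$ and some anchor is nonpositive, then

$$
\Gamma(\beta)\ge\lambda_0(\theta^{-2}-1)\ge b^2/2\ge\sigma_*\|\Delta\|.
$$

It remains to treat positive anchors. Here $z\ne z^*$, since fitted models with equal supports coincide. Equation (6) at the anchors gives $\gamma^l=-\Delta/\kappa$. With $K=1+L/\kappa$, we obtain

$$
K\Delta=bZ(z-z^*)+Zd,\qquad\Gamma(\beta)\ge\frac K2\|\Delta\|^2+\frac\kappa2\|d\|^2.
$$

If $\|d\|\le\theta b$, then (7) and (10) give $K\|\Delta\|\ge(1-3\theta)b$, so $\Gamma(\beta)\ge(1-3\theta)\sigma_*\|\Delta\|$. If $\|d\|>\theta b$, the inequality of arithmetic and geometric means gives $\Gamma(\beta)\ge\sqrt{K\kappa}\,\theta b\|\Delta\|\ge b\|\Delta\|$.

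The instance therefore has margin $\delta$, and the supposed algorithm recovers the satisfying assignment. ∎

## C Other Loss Functions

Replace the square loss in (1) and (3) by $\ell(y-X\beta)$, where $\ell:\mathbb R^n\to\mathbb R$ is convex and bounded below. A minimizer $\bar\beta$ of (3) exists. There is also $\bar r\in\partial\ell(y-X\bar\beta)$ such that $\bar t=X^\top\bar r$ satisfies $\bar t_j\in\partial\bar g(\bar\beta_j)$ for all $j$.

Run steps 2–4 of Algorithm 1 with this $\bar t$. The dither is $\sigma_*$-sub-Gaussian by Lemma A.2, and $y+\xi-X\hat\beta=y-X\bar\beta$. Hence, for every $\beta$,

$$
\ell(y+\xi-X\beta)\ge\ell(y+\xi-X\hat\beta)-\bar t^\top(\beta-\hat\beta).
$$

Since $\hat\beta_j\in\mathfrak B(\bar t_j)$, we also have $g(\beta_j)\ge g(\hat\beta_j)+\bar t_j(\beta_j-\hat\beta_j)$ for every $j$. Adding these inequalities shows that $\hat\beta$ is a global minimizer for the response $y+\xi$.
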